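# Linear Projections Have Nearly Optimal Worst-Case Precision: Two Waist Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precise a retrieval system can be when it searches through a dimensionality reduction (DR) map from $n$ to $m$ dimensions. Lui, Ding, Huang and McCann bounded the worst-case precision of Lipschitz maps on a ball of radius $R$. Their bound becomes vacuous as the Lipschitz constant grows or the retrieval radius shrinks. We prove that every continuous map has a fiber whose average precision, for a suitable distribution of queries, is at most $C\min(m,\sqrt{n-m})\,(r_U/R)^{n-m}$. Here $r_U$ is the radius of relevance, $C$ is absolute, and the retrieval radius is arbitrary. We then determine the best possible worst-case precision at small radii, including the leading constant, both for continuous maps and for maps with a given Lipschitz constant. On every ellipsoid, principal component analysis attains it. The main technical step is a form of the waist inequality that places a well spread probability measure on a single fiber.

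## 1 Introduction

Many retrieval systems store only a low dimensional feature $f(x)\in\mathbb R^m$ of each data point $x$. Given a query $x$, such a system returns $f^{-1}(V)$, where $V$ is the ball of radius $r_V$ around $f(x)$. The user wants the ball $U$ of radius $r_U$ around $x$. Precision is the fraction of the returned volume that lies in $U$. When the data has intrinsic dimension $n>m$, a continuous $f$ must identify distant points, so some queries are answered imprecisely.

Lui, Ding, Huang and McCann [1] quantified this loss using the waist inequality for the ball [2]. For an $L$-Lipschitz map on a ball of radius $R$, they found a fiber on which the precision is at most $(r_U/R)^{n-m}$ times a factor proportional to $(Lr_U/r_V)^m$. The designer of the system controls both $L$ and $r_V$. Their theorem therefore leaves open whether a highly nonlinear map, or a very selective retrieval rule, can remove the loss.

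We show that neither can. Our first main result bounds the precision of every continuous map, at all radii, with no dependence on $L$ or $r_V$. For fixed $m$, its constant is also independent of $n$. Our second main result gives the exact leading term of the best worst-case precision as the radii tend to zero. It contains the worst-case bound of [1], improves it whenever $r_V<Lr_U$, and is matched by a linear projection for every ratio $r_V/(Lr_U)$.

We close the introduction with a comment on the proofs. The waist inequality says that some fiber has a neighbourhood of large volume, which controls the denominator of the precision. To control the ratio, we construct a probability measure $\nu$ on a fiber that gives little mass to every ball. All queries on a fiber receive the same answer, and each returned point is relevant only to the queries in one ball. Low average precision follows. We obtain $\nu$ from the barycenters of Gromov's convex partition of Gaussian space [3, 4]. The sharp constant comes from showing that nearby pieces of the partition are mostly almost parallel, at a scale that does not depend on $f$.

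### 1.1 Notations

Throughout, $1\le m<n$ and $k=n-m$. The letter $C$ denotes an absolute constant that may change from line to line. We write $B_r(x)$ for an open ball, $B_R^n$ for the closed ball of radius $R$ about the origin, and $S\oplus t$ for the $t$-neighbourhood of $S$. The volume of the unit $d$-ball is $\omega_d$, and $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$.

The data domain is an ellipsoid
$$\Omega=\Big\{x\in\mathbb R^n:\sum_i x_i^2/R_i^2\le1\Big\},\qquad 0<R_1\le\dots\le R_n,\qquad \Pi=R_1\cdots R_k .$$
For $\Omega=B_R^n$ we have $\Pi=R^k$. Principal component analysis (PCA) of the uniform distribution on $\Omega$ gives the map $f_{\rm PCA}(x)=(x_{k+1},\dots,x_n)$.

## 2 Precision of continuous DR maps

This section recalls the known bound, states our two bounds, and shows that linear maps match them.

### 2.1 Precision and the known bound

**Definition 1 (Precision, following [1]).** Let $f:\Omega\to\mathbb R^m$ be continuous and let $r_U,r_V>0$. For $x\in\Omega$ put $U=B_{r_U}(x)$, $V=B_{r_V}(f(x))$ and
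$$\mathrm{Prec}^f(x)=\frac{\mathrm{Vol}_n(f^{-1}(V)\cap U)}{\mathrm{Vol}_n(f^{-1}(V))}.$$
The *worst-case precision* $\mathrm{WP}(f)$ is the infimum of $\mathrm{Prec}^f(x)$ over the queries with $U\subset\Omega$.

The condition $U\subset\Omega$ excludes queries whose precision is low only because the boundary truncates $U$.

Theorem 2 of [1] states that an $L$-Lipschitz map $f:B_R^n\to\mathbb R^m$ has a fiber on which every query satisfies
$$\mathrm{Prec}^f(x)\le(1+o(1))\,\frac{D(n,m)}{\tau^m}\Big(\frac{r_U}{R}\Big)^k,\qquad \tau=\frac{r_V}{Lr_U},\qquad D(n,m)=\frac{\omega_n}{\omega_k\omega_m}.\tag{1}$$
The error term tends to zero with $r_V/L$.

### 2.2 Upper bounds for the precision

**Theorem 1 (Precision Upper Bound, All Radii).** Let $f:B_R^n\to\mathbb R^m$ be continuous. There are $y\in\mathbb R^m$ and a probability measure $\nu$ on $f^{-1}(y)$ such that, for all $r_U,r_V>0$,
$$\int\mathrm{Prec}^f\,d\nu\le C\min(m,\sqrt k)\Big(\frac{r_U}{R}\Big)^k .$$

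To state the sharp bound, define
$$\Phi(\tau)=\frac1{\omega_m\tau^m}\int_{\{u\in\mathbb R^m:\,|u|<\tau\}}(1-|u|^2)_+^{k/2}\,du .$$
This function decreases from $\Phi(0+)=1$. It equals $D(n,m)/\tau^m$ for $\tau\ge1$ and is strictly smaller than $D(n,m)/\tau^m$ for $\tau<1$.

**Theorem 2 (Precision Upper Bound, Sharp Constant).** For every $\eta>0$ there is $r_0>0$, depending only on $\Omega,m,\eta$, with the following property. For every continuous $f:\Omega\to\mathbb R^m$ there are $y\in\mathbb R^m$ and a probability measure $\nu$ on $f^{-1}(y)$, supported at distance at least $r_0$ from $\partial\Omega$, such that:

**(a)** For all $r_U\le r_0$ and all $r_V>0$,
$$\int\mathrm{Prec}^f\,d\nu\le(1+\eta)\frac{r_U^k}{\Pi}.$$

**(b)** If $f$ is $L$-Lipschitz and $r_V/L\le r_0$, then
$$\mathrm{Vol}_n\big(f^{-1}(B_{r_V}(y))\big)\ge\frac{\omega_k\omega_m\Pi\,(r_V/L)^m}{1+\eta}.$$

**(c)** If $f$ is $L$-Lipschitz and $\max(r_U,r_V/L)\le r_0$, then
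$$\int\mathrm{Prec}^f\,d\nu\le(1+\eta)\,\Phi\Big(\frac{r_V}{Lr_U}\Big)\frac{r_U^k}{\Pi}.$$

**Remark 1.** Part (b) gives (1) for every query on the fiber, so Theorem 2 contains the earlier bound. Part (c) replaces the unbounded factor $D(n,m)/\tau^m$ by $\Phi(\tau)\le1$. For planar visualization ($m=2$) and $\tau\le1$, the two factors are
$$\frac2{n\tau^2}\qquad\text{and}\qquad\frac{2}{n\tau^2}\big(1-(1-\tau^2)^{n/2}\big).$$

**Remark 2.** A weaker bound without $L$ can be extracted from the known waist inequality. By [2], some fiber $F$ has $\mathrm{Vol}_n(F\oplus t)\ge(1-o(1))\omega_k\omega_mR^kt^m$ as $t\to0$. Suppose that all its queries have precision at least $p$. Then every ball of radius $r_U+t$ centered in $F\oplus t$ holds at least a fraction $p$ of $f^{-1}(V)$. Fubini's theorem gives $p\,\mathrm{Vol}_n(F\oplus t)\le\omega_n(r_U+t)^n$.

The best choice $t=mr_U/k$ puts the constant $D(n,m)\,n^n/(m^mk^k)$ in front of $(r_U/R)^k$. This constant has order $n^{m/2}$ for fixed $m$, and order $\sqrt n\,2^{n/2}$ for $m=n/2$. Theorem 1 replaces it by $C\min(m,\sqrt k)$ at all radii. Theorem 2 replaces it by $1+o(1)$ at small radii.

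**Remark 3.** The choice of $\nu$ is necessary. For any $r_U,\eta>0$ there is a continuous map for which every nonempty fiber contains a query of precision at least $1-\eta$. For the same map, all but an $\eta$ fraction of the queries in $\Omega$ have precision at least $1-\eta$. Appendix D gives the construction. Thus a bound valid for all continuous maps can hold neither at every point of a fiber nor for a uniformly random query.

### 2.3 Optimality of linear projections

**Proposition 1 (Precision of PCA).** For $f=Lf_{\rm PCA}$ and all radii,
$$\mathrm{WP}(f)\ge\Phi\Big(\frac{r_V}{Lr_U}\Big)\frac{r_U^k}{\Pi}.$$

**Corollary 1 (Best Worst-Case Precision).** On any ellipsoid,
$$\sup_{f\text{ continuous}}\mathrm{WP}(f)=(1+o(1))\frac{r_U^k}{\Pi}\qquad\text{as }r_U\to0,$$
uniformly in $r_V$. Moreover,
$$\sup_{f\ L\text{-Lipschitz}}\mathrm{WP}(f)=(1+o(1))\,\Phi\Big(\frac{r_V}{Lr_U}\Big)\frac{r_U^k}{\Pi}\qquad\text{as }\max(r_U,r_V/L)\to0,$$
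uniformly in the ratio of the two radii. On $B_R^n$, whenever $r_U\le R/(k+1)$,
$$\Big(\frac{r_U}R\Big)^k\le\sup_{f\text{ continuous}}\mathrm{WP}(f)\le C\min(m,\sqrt k)\Big(\frac{r_U}R\Big)^k .$$

The map in each supremum may depend on the radii. So tuning a continuous map to the radius of relevance does not improve on PCA to leading order.

## 3 Waist inequalities for measures on a fiber

Theorems 1 and 2 follow from two geometric statements. Let $\nu$ be a probability measure on $f^{-1}(y)$ and put $W=f^{-1}(B_{r_V}(y))$. Fubini's theorem gives
$$\int\mathrm{Prec}^f\,d\nu=\frac1{\mathrm{Vol}_n(W)}\int_W\nu(B_{r_U}(z))\,dz\le\sup_z\nu(B_{r_U}(z)).\tag{2}$$
We therefore need bounds on the mass of balls. In geometric measure theory these are called Frostman conditions.

**Theorem 3 (Frostman Waist Inequality).** Every continuous $f:B_R^n\to\mathbb R^m$ has a fiber carrying a probability measure $\nu$ such that
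$$\nu(B_r(z))\le C\min(m,\sqrt k)\,(r/R)^k\qquad\text{for all }z\in\mathbb R^n,\ r>0.$$

In particular, every cover of this fiber by balls of radii $r_i$ satisfies $\sum_i r_i^k\ge R^k/(C\min(m,\sqrt k))$. The next statement has the sharp constant and also controls cylinders.

**Theorem 4 (Cylinder Waist Inequality).** For every $\eta>0$ there is $r_0=r_0(\Omega,m,\eta)>0$ with the following property. Every continuous $f:\Omega\to\mathbb R^m$ has a fiber carrying a probability measure $\nu$, supported at distance at least $r_0$ from $\partial\Omega$, and a continuous field of $m$-dimensional linear subspaces $E(x)$ on the support of $\nu$, such that
$$\nu\{x:\ |z-x|\le t,\ \mathrm{dist}(z-x,E(x))\le a\}\le\frac{(a+\eta t)^k}{\Pi}\tag{3}$$
for all $z\in\mathbb R^n$, $0<t\le r_0$ and $0\le a\le t$.

We outline the argument; Appendices A–C give the complete proofs. After pulling $f$ back to Gaussian space, we cut that space repeatedly into convex halves of equal measure. Gromov's theorem lets us arrange that the barycenters of the final pieces lie on one fiber. A martingale estimate shows that the pieces approach $m$-dimensional planes at a rate independent of $f$. An entropy inequality then shows that each piece places a definite amount of mass near its barycenter. Since the pieces are disjoint, their barycenters cannot crowd together.

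For Theorem 3 we test this statement against round Gaussian kernels of all widths. For Theorem 4 we use long thin kernels, aligned with the cells at a fixed intermediate depth of the partition.

## 4 Relation to waist inequalities and neighbourhood embedding

Gromov [3] proved the waist inequality for spheres and Gaussian space; see also Memarian [5] and Klartag [4]. Klartag transported it to the cube. Akopyan and Karasev treated balls and ellipsoids [2], balls in curved spaces [6], and non-radial Gaussian measures [7]. These results bound the volume of neighbourhoods of a fiber from below, and Theorem 2(b) is a statement of the same kind. We take the convex partition and the use of transport maps from this line of work. Our additions are the upper bounds in Theorems 3 and 4 on a measure carried by the fiber, and their consequences for precision. The Gaussian kernels in Appendix B are modelled on those of Huisken's monotonicity formula and the Colding–Minicozzi entropy [8].

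The closest relatives of Theorem 3 are covering estimates for fibers. Shi and Tsukamoto [9] derived such estimates on cubes from Klartag's inequality. Huo, Ouyang, Shi and Tsukamoto [10] proved one for maps between simplicial complexes. Their setting is more general than ours, but their exponent is not optimal and their fiber may depend on the scale.

For DR maps, Landweber, Lazar and Patel [11] drew consequences from the existence of fibers of large diameter. Alpert and Guth [12] showed that most fibers can nevertheless be small. Snoeck, Bergam and Verma [13] bounded the dimension needed to preserve all neighbourhoods of a finite graph. As in [1], we instead fix the target dimension and measure how much precision is lost.

## 5 Conclusions

We removed the Lipschitz constant and the retrieval radius from the worst-case precision bound. We also identified the best worst-case precision to leading order, and showed that PCA attains it on ellipsoids.

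Two quantitative questions remain. We do not know whether $\min(m,\sqrt k)$ in Theorem 1 can be replaced by an absolute constant, and we have not optimized $C$. Also, the radius $r_0$ given by our proof of Theorem 2 is very small in high dimension. Its true dependence on $n$ is open.

## Appendix A. Convex partitions and log-concave measures

We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa; see [14, 15]).
- **(F2)** The measure $\gamma_n$, conditioned on a convex set of positive measure, has covariance at most the identity [15].
- **(F3)** A real log-concave random variable satisfies $\mathbb E\xi^2\le C(\mathbb E|\xi|)^2$ (Borell; see [14]).
- **(F4)** A log-concave probability density $p$ on $\mathbb R^m$ with mean zero satisfies $\sup p\le e^mp(0)$ [16].

The only topological input is the following theorem. We state it with the binary tree structure constructed in the proof in [4].

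**Theorem 5 (Convex Partition; Gromov [3], Klartag [4, Theorem 3.1]).** Let $1\le\ell\le n$, and let $\mathcal N_0,\dots,\mathcal N_{N-1}$ be $\ell$-dimensional subspaces of $\mathbb R^n$. For a unit vector $(u,c)\in\mathbb R^n\times\mathbb R$, put $H(u,c)=\{x:\langle u,x\rangle+c\ge0\}$. Let $\mathcal I$ assign a vector in $\mathbb R^\ell$ to each set $\bigcap_{i<N}H(u_i,c_i)$ with $u_i\in\mathcal N_i$, continuously in the parameters. Then $\mathbb R^n$ has a binary partition of depth $N$ with these properties:

- Each cell of depth $i<N$ is split by a pair $H(u,c)$, $H(-u,-c)$ with $u\in\mathcal N_i$.
- The functional $\mathcal I$ takes the same value on all $2^N$ leaves.

### A.1 The partition and its flatness

Fix a bounded continuous map $g:\mathbb R^n\to\mathbb R^m$. For a convex set $Q$ of positive measure, let $b_Q$ and $\Sigma_Q$ be the mean and covariance of $\gamma_n$ conditioned on $Q$. Let $E_Q$ be spanned by orthonormal eigenvectors for the $m$ largest eigenvalues of $\Sigma_Q$. Write $\pi_Q$ and $\pi_Q^\perp$ for the orthogonal projections onto $E_Q$ and $E_Q^\perp$.

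Apply Theorem 5 with $\ell=m+1$. Let $\mathcal N_i$ cycle through the $d=\binom n{m+1}$ coordinate subspaces of dimension $m+1$, and take
$$\mathcal I(Q)=\gamma_n(Q)\,(1,g(b_Q)),\qquad \mathcal I(Q)=0\ \text{ if }\gamma_n(Q)=0.$$
By dominated convergence, $\gamma_n(Q)$ and $\int_Qx\,d\gamma_n$ are continuous in the parameters. Since $g$ is bounded, $\mathcal I$ is continuous too.

In the resulting partition all leaves have measure $2^{-N}$, so every cut halves its cell. The map $g$ takes a single value $y_N$ at the barycenters of the leaves. Let $X\sim\gamma_n$, and let $Q_i$ be the cell of depth $i$ containing $X$.

**Lemma 1 (Flatness at Every Depth).** There is a nonincreasing sequence $\delta_j\to0$, depending only on $n$ and $m$, such that
$$\mathbb E|\pi_{Q_j}^\perp(X-b_{Q_j})|^2\le\delta_j\qquad\text{for all }j\le N.$$

*Proof.* Abbreviate $b_i=b_{Q_i}$ and $\Sigma_i=\Sigma_{Q_i}$. For a subspace $\mathcal N$, let $\lambda_{\mathcal N}(\Sigma)$ be the minimum of $\langle\Sigma u,u\rangle$ over unit vectors $u\in\mathcal N$.

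Condition on $Q_i$, and write its cutting hyperplane as $\langle u,x\rangle=c$ with $|u|=1$. The variable $\xi=\langle u,X\rangle$ is log-concave with median $c$. Hence, on either half,
$$|\langle u,b_{i+1}-b_i\rangle|=\tfrac12\big(\mathbb E[\xi\mid\xi>c]-\mathbb E[\xi\mid\xi<c]\big)=\mathbb E|\xi-c|.$$
By (F3), $\lambda_{\mathcal N_i}(\Sigma_i)\le\mathrm{Var}\,\xi\le C|b_{i+1}-b_i|^2$. The sequence $(b_i)$ is a martingale with $\mathbb E|b_N|^2\le n$, so
$$\sum_{i<N}\mathbb E\lambda_{\mathcal N_i}(\Sigma_i)\le Cn.$$

The function $\lambda_{\mathcal N}$ is concave and monotone, and $\mathbb E[\Sigma_{i+1}\mid Q_i]\preceq\Sigma_i$. Thus $\mathbb E\lambda_{\mathcal N}(\Sigma_i)$ is nonincreasing in $i$. For $j\ge d$, each coordinate subspace $\mathcal N$ occurs at least $\lfloor j/d\rfloor$ times before depth $j$. Therefore $\mathbb E\lambda_{\mathcal N}(\Sigma_j)\le Cn/\lfloor j/d\rfloor$.

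By (F2), the principal minor of $\Sigma_j$ on $\mathcal N$ is at most $\lambda_{\mathcal N}(\Sigma_j)$. The sum of these $d$ minors is the elementary symmetric polynomial of degree $m+1$ in the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma_j$. It is therefore at least $\lambda_{m+1}^{m+1}$. By Jensen's inequality,
$$\mathbb E|\pi_{Q_j}^\perp(X-b_j)|^2\le k\,\mathbb E\lambda_{m+1}\le k\min\Big\{1,\Big(\frac{Cnd}{\lfloor j/d\rfloor}\Big)^{1/(m+1)}\Big\}.$$
Take the right side as $\delta_j$, and put $\delta_j=k$ for $j<d$. ∎

From now on write $P=Q_N$, $b=b_P$ and $Z=\pi_P(X-b)$. Then
$$g(b)=y_N,\qquad\mathbb E|b|^2\le n,\qquad\mathbb E|X-(b+Z)|^2\le\delta_N.\tag{4}$$
Conditionally on $P$, the vector $Z$ has mean zero, and $\mathbb E[|Z|^2\mid P]\le m$ by (F2). Its density on $E_P$ is $h(u)e^{-|u|^2/2}$, where
$$h(u)\ \propto\ e^{-\langle b,u\rangle}\int_{E_P^\perp}\mathbf 1_P(b+u+v)\,e^{-|b+v|^2/2}\,dv.$$
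By (F1), $h$ is log-concave.

### A.2 Mass near the barycenter

The next lemma is an application of the Gibbs variational principle.

**Lemma 2 (Kernel Lower Bound).** Let $Z$ have mean zero and density $p(u)=h(u)e^{-|u|^2/2}$ on $\mathbb R^m$, with $h$ log-concave. Let $-\log G$ be a polynomial of degree at most two with Hessian $H\succeq0$. For $0<s\le1$,
$$\mathbb EG(Z)\ge s^mG(0)\exp\Big(\tfrac12\,\mathbb E\big[(1-s^2)|Z|^2-s^2\langle HZ,Z\rangle\big]\Big).$$
In particular, $\mathbb EG(Z)\ge s^mG(0)$ when $H=(s^{-2}-1)I$.

*Proof.* A change of variables and Jensen's inequality give
$$\mathbb EG(Z)=s^m\int G(su)p(su)\,du\ge s^m\exp\mathbb E\Big[\log G(sZ)+\log\frac{p(sZ)}{p(Z)}\Big].$$
Since $\mathbb EZ=0$, we have $\mathbb E\log G(sZ)=\log G(0)-\frac{s^2}2\mathbb E\langle HZ,Z\rangle$. Concavity of $\log h$ gives
$$\log\frac{p(sZ)}{p(Z)}\ge(1-s)\big(\log h(0)-\log h(Z)\big)+\frac{1-s^2}2|Z|^2.$$
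The first term on the right is integrable, because log-concave densities have finite entropy and moments. Its mean is nonnegative by Jensen's inequality. ∎

**Lemma 3 (Reverse Chernoff Bound).** Let $Z$ have mean zero and a log-concave density $p$ on $\mathbb R^m$. Let $\Xi:\mathbb R^m\to\mathbb R$ be convex with $\Xi(0)<0$. Then
$$\mathbb P(\Xi(Z)\le0)\ge\frac1{Cm}\inf_{\lambda\ge0}\mathbb Ee^{-\lambda\Xi(Z)}.$$

*Proof.* The function $F(v)=\mathbb P(\Xi(Z)\le v)$ is nondecreasing, and it is log-concave by (F1). It is positive near $v=0$, since the origin is interior to the support of $p$. Hence there is $\lambda_0\ge0$ with $F(v)\le F(0)e^{\lambda_0v}$ for all $v$. If $\lambda_0=0$, then $F(0)=1$ and we are done. Otherwise rescale $\Xi$ so that $\lambda_0=1$.

For $v\ge m$ put $t=m/v$. Convexity gives $t\{\Xi\le v\}\subset\{\Xi\le m\}$. By (F4), $p(tu)\ge p(u)^tp(0)^{1-t}\ge e^{-m}p(u)$. Thus $F(m)\ge t^me^{-m}F(v)$, and so
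$$F(v)\le e^{2m}(v/m)^mF(0)\le e^{v/3}F(0)\qquad\text{for }v\ge16m.$$
Taking $\lambda=m/(m+1)\ge1/2$, we obtain
$$\mathbb Ee^{-\lambda\Xi(Z)}=\lambda\int_{\mathbb R} F(v)e^{-\lambda v}dv\le F(0)\Big(\int_{-\infty}^{16m}e^{v/(m+1)}dv+\int_{16m}^\infty e^{-v/6}dv\Big)\le Cm\,F(0).\qquad∎$$

## Appendix B. Proof of Theorem 3

Put $A=\min(m,\sqrt k)$ and
$$K_{z,s}(x)=s^{-k}\exp\Big(\frac{|x|^2}2-\frac{|x-z|^2}{2s^2}\Big).$$

**Proposition 2 (Gaussian Kernel Bounds).** Every bounded continuous $g:\mathbb R^n\to\mathbb R^m$ has a fiber carrying a probability measure $\sigma$ such that, for all $z\in\mathbb R^n$ and $\Lambda>0$,
$$\int K_{z,s}\,d\sigma\le1\qquad(0<s\le1),\tag{5}$$
$$\sigma\{K_{z,s}\ge\Lambda\}\le\frac{CA}{\sqrt k\,\Lambda}\qquad(0<s\le1/2).\tag{6}$$

*Proof.* Let $\sigma_N$ be the law of $b$. By (4), along a subsequence $\sigma_N$ converges weakly to a probability measure $\sigma$, and $y_N\to y$. Since $\int\min(1,|g-y|)\,d\sigma=0$, the measure $\sigma$ lives on $g^{-1}(y)$. Also by (4), $b+Z$ converges in law to $\gamma_n$.

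Fix $s<1$. Write $K=K_{z,s}$ and $G=s^{-m}K$. Then $G$ is the density of $N(z,s^2I)$ with respect to $\gamma_n$. It is bounded and continuous, and $-\log G$ has Hessian $(s^{-2}-1)I$. Lemma 2 gives $\mathbb E[G(b+Z)\mid P]\ge K(b)$. Taking expectations and letting $N\to\infty$ proves (5) for $s<1$. Fatou's lemma gives the case $s=1$.

Now let $s\le1/2$. Condition on $P$, and define on $E_P$ the convex function
$$\Xi(u)=\log G(b)-\log G(b+u)-\tfrac m2(1-s^2).$$
For $\lambda\ge0$, define $t\in(0,1]$ by $t^{-2}-1=\lambda(s^{-2}-1)$. Lemma 2 with parameter $t$ gives
$$\mathbb E[e^{-\lambda\Xi(Z)}\mid P]\ge t^me^{ms^2(t^{-2}-1)/2}\ge s^me^{m(1-s^2)/2}=:\beta,$$
since the middle expression is smallest at $t=s$. By Lemma 3, $\Xi(Z)\le0$ with conditional probability at least $\beta/(Cm)$. On that event $G(b+Z)\ge K(b)/\beta$. Hence
$$\frac\beta{Cm}\,\sigma_N\{K>\Lambda\}\le\mathbb P\big(G(b+Z)\ge\Lambda/\beta\big).$$
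By the portmanteau theorem, the same inequality holds with $\sigma$ on the left and $\gamma_n\{G\ge\Lambda/\beta\}$ on the right.

Let $Y=z+sX$, whose law is $G\,d\gamma_n$. Then
$$\log G(Y)=\text{const}+s\langle z,X\rangle-\tfrac12(1-s^2)|X|^2.$$
This is the sum of $-\frac12(1-s^2)\chi^2_{n-1}$ and an independent variable. For $n\ge3$ the density of $\chi^2_{n-1}$ is at most $C/\sqrt n$, so the same holds for $\log G(Y)$. Thus
$$\gamma_n\{G\ge\Lambda/\beta\}=\mathbb E\big[G(Y)^{-1}\mathbf 1_{\{G(Y)\ge\Lambda/\beta\}}\big]\le\frac C{\sqrt n}\int_{\log(\Lambda/\beta)}^\infty e^{-v}dv=\frac{C\beta}{\sqrt n\,\Lambda}.$$
We conclude that $\sigma\{K>\Lambda\}\le Cm/(\sqrt n\,\Lambda)$. For $n=2$ this follows directly from (5). Letting the threshold increase to $\Lambda$ gives the same bound for $\{K\ge\Lambda\}$. Markov's inequality and (5) also give the bound $1/\Lambda$. The smaller of the two implies (6). ∎

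For a unit vector $e$ and $0<a<1$, let $\mathrm{Cone}(e,a)=\{x:\langle x,e\rangle\ge|x|\sqrt{1-a^2}\}$. Put
$$\rho_*=\sqrt k-\tfrac12,\qquad q(\rho)=\exp\big(-(\rho-\sqrt k)_+^2/4\big).$$
Then $q$ is nonincreasing and $\int_{\rho_*}^\infty q=\frac12+\sqrt\pi<\frac52$.

**Lemma 4 (Mass of Truncated Cones).** The measure of Proposition 2 satisfies $\sigma\{|x|\le\rho_*\}\le\exp(-1/8)$. For every interval $I\subset[\rho_*,\infty)$,
$$\sigma\{x\in\mathrm{Cone}(e,a):|x|\in I\}\le Ca^k+\frac{CA}{\sqrt k}\,a^{k-1}\int_Iq .$$

*Proof.* Take $z=0$ and $s=\rho_*/\sqrt k$. For $|x|\le\rho_*$, the inequality $-\log s\ge1-s$ gives
$$\log K_{0,s}(x)\ge-k\log s-\frac{k-\rho_*^2}2\ge\frac{(\sqrt k-\rho_*)^2}2=\frac18.$$
The first claim follows from (5).

For the second, put $t=\sqrt{k(a^{-2}-1)}$. Points of the cone with $|x|\ge\sqrt k/a$ have $\langle x,e\rangle\ge t$. They satisfy $K_{te,1}(x)\ge\exp(t^2/2)\ge a^{-k}$, so their total mass is at most $a^k$.

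Cover the remaining radii by the intervals $[\rho_i,\rho_i+a]$, where $\rho_i=\inf I+ia$ ranges over the values with $i\ge0$, $\rho_i\in\bar I$ and $\rho_i<\sqrt k/a$. For one such interval set
$$\bar\rho=\max(\rho_i,\sqrt k),\qquad s=a\bar\rho/\sqrt k\in[a,1),\qquad z=\rho_i\sqrt{1-a^2}\,e.$$
A point $x$ of the cone with $\rho=|x|\in[\rho_i,\rho_i+a]$ satisfies
$$|x-z|^2\le a^2\rho^2+(1-a^2)(\rho-\rho_i)^2\le a^2\rho^2+a^2.$$
Either $\bar\rho=\sqrt k$ or $\rho\ge\bar\rho$. In both cases,
$$\begin{aligned}\log K_{z,s}(x)&\ge-k\log a-k\log\frac{\bar\rho}{\sqrt k}+\frac{\rho^2}2\Big(1-\frac k{\bar\rho^2}\Big)-\frac12\\&\ge-k\log a-\sqrt k(\bar\rho-\sqrt k)+\frac{\bar\rho^2-k}2-\frac12\\&=-\log\big(a^kq(\rho_i)^2\big)-\frac12 .\end{aligned}$$
By (5), this piece has mass at most $Ca^kq(\rho_i)^2$. Also $\sum_iq(\rho_i)\le1+a^{-1}\int_Iq$. If $a\ge1/4$, summing over the pieces gives $Ca^k$.

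If $a<1/4$, each piece has mass at most $CAk^{-1/2}a^kq(\rho_i)$. For $\rho_i\le2\sqrt k$ this follows from (6), since $s\le1/2$. For $\rho_i>2\sqrt k$ it follows from the previous bound and $q(\rho_i)\le\exp(-k/4)\le C/\sqrt k$. Summing and using $A\le\sqrt k$ finishes the proof. ∎

**Proof of Theorem 3.** By scaling, assume $R=1$. Define
$$\psi(\rho)=1-\frac1{5k}\int_\rho^\infty q\qquad(\rho\ge\rho_*),$$
and extend $\psi$ linearly to $[0,\rho_*]$ with $\psi(0)=0$. The map $T(x)=\psi(|x|)x/|x|$, with $T(0)=0$, sends $\mathbb R^n$ continuously into the unit ball.

Apply Proposition 2 to $g=f\circ T$. Condition $\sigma$ on $\{|x|>\rho_*\}$, and let $\nu$ be its image under $T$. Then $\nu$ lives on a fiber of $f$ and in the shell $\psi_0\le|x|\le1$, where $\psi_0=1-\frac1{2k}$. Since $\psi'=q/(5k)$ beyond $\rho_*$, Lemma 4 gives, for every interval $J$,
$$\nu\{x\in\mathrm{Cone}(e,a):|x|\in J\}\le Ca^k+CA\sqrt k\,a^{k-1}|J|.\tag{7}$$

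Let $S$ be the intersection of $B_r(z)$ with the shell. Write $z=|z|e$ with $|e|=1$, and put $a_0=r/\psi_0$. Since $\psi_0^k\ge1/2$, it suffices to prove $\nu(S)\le CAa_0^k$. We may assume $a_0<1$.

Every $x\in S$ has $|x|>r$, and hence $\langle x,e\rangle>0$. It also lies within distance $r$ of the line $\mathbb Re$. Thus $S\subset\mathrm{Cone}(e,a_0)$. The norms of the points of $S$ lie in an interval of length at most $\min(2r,1/(2k))$. If $k=1$ or $a_0>1/2$, the claim now follows from (7).

Suppose $k\ge2$ and $a_0\le1/2$. Put $a_i=2^{-i/k}a_0$ and $S_i=S\cap\mathrm{Cone}(e,a_i)\setminus\mathrm{Cone}(e,a_{i+1})$. For $x\in S_i$ with $|x|=\rho$,
$$r^2\ge|x-z|^2\ge\rho^2a_{i+1}^2+\Big(\rho\sqrt{1-a_{i+1}^2}-|z|\Big)^2.$$
Moreover, $\rho^2a_{i+1}^2\ge4^{-(i+1)/k}r^2\ge(1-2(i+1)/k)\,r^2$. So $\rho$ is confined to an interval of length at most $4r\sqrt{(i+1)/k}$. By (7) and $r\le a_0$,
$$\nu(S_i)\le C2^{-i}a_0^k+CA\,2^{-i/2}\sqrt{i+1}\,a_0^k.$$
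The sets $S_i$ cover $S$ apart from the ray through $e$, which has measure zero by (7) as $a\to0$. Summing over $i\ge0$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

Write $\varphi(\rho)=(2\pi)^{-k/2}e^{-\rho^2/2}$. We first work in Gaussian space.

**Proposition 3 (Local Projection Bound).** Let $M>\sqrt n$ and $\zeta>0$. There is $t_0=t_0(n,m,M,\zeta)>0$ with the following property. Every bounded continuous $g:\mathbb R^n\to\mathbb R^m$ has a fiber carrying a probability measure $\sigma$ supported in $B_M^n$, together with $m$-dimensional subspaces $E_x$ for $x\in\operatorname{supp}\sigma$, such that:

1. $E_x=E_{x'}$ whenever $|x-x'|\le t_0$.
2. If $x_0\in\operatorname{supp}\sigma$, $0<t\le t_0$, and every point of a Borel set $S$ is within distance $t$ of $x_0$, then
$$\sigma(S)\le\frac{1+\zeta}{1-n/M^2}\,\varphi(|x_0|)\,\mathrm{Vol}_k(\pi^\perp S\oplus\zeta t).$$

Here $\pi^\perp$ is the orthogonal projection onto $E_{x_0}^\perp$, and the neighbourhood is taken in that subspace.

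*Proof.* Choose $0<\theta<(1-n/M^2)/2$ so small that
$$\frac{e^{3\theta/2}}{(1-n/M^2-2\theta)\,\gamma_k(B_{\zeta/\sqrt\theta}(0))}\le\frac{1+\zeta}{1-n/M^2}.\tag{8}$$
Choose $j\ge1$ with $4\delta_j\le\theta^4$, and put $\kappa=2^{-j-2}\theta$. These choices do not depend on $g$.

*Step 1: discarding bad leaves.* Take the partition of Appendix A with depth $N\ge j$. Let $Q$ be the ancestor of the leaf $P$ at depth $j$. Call $P$ *good* if:

- (i) $|b|\le M$;
- (ii) $b$ is at distance at least $\kappa$ from each of the $j$ hyperplanes that cut out $Q$;
- (iii) $\mathbb E[|\pi_Q^\perp Z|^2\mid P]\le\theta^3$.

By (4), condition (i) fails with probability at most $n/M^2$.

Suppose (ii) fails for some hyperplane. The distance to that hyperplane is affine on $P$. By Markov's inequality, $X$ lies within $2\kappa$ of it with conditional probability at least $1/2$. The first $j$ levels of the tree use fewer than $2^j$ hyperplanes, and each such slab has Gaussian measure at most $2\kappa$. So (ii) fails with probability at most $2^{j+2}\kappa=\theta$.

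For (iii), conditioning on a finer partition can only decrease the mean square error. Lemma 1 and (4) therefore give
$$\|\pi_Q^\perp Z\|_{L^2}\le\|\pi_Q^\perp(X-b)\|_{L^2}+\sqrt{\delta_N}\le\|\pi_Q^\perp(X-b_Q)\|_{L^2}+\sqrt{\delta_N}\le2\sqrt{\delta_j}.$$
Thus (iii) fails with probability at most $4\delta_j/\theta^3\le\theta$.

*Step 2: passing to the limit.* Index the cells of depth $j$ by $w\in\{0,1\}^j$. Let $E_w^N$ be the subspace $E_Q$ of cell $w$. Let $\sigma_w^N$ put mass $2^{-N}$ at the barycenter of each good leaf in that cell. Along a subsequence, $y_N\to y$, $E_w^N\to E_w$ and $\sigma_w^N\to\sigma_w$ weakly, for all $w$.

The measures $\sigma_w$ live on $g^{-1}(y)\cap B_M^n$ and have total mass at least $1-n/M^2-2\theta$. By (ii), their supports are at mutual distance at least $2\kappa$. Let $\sigma$ be their normalized sum, and put $E_x=E_w$ on the support of $\sigma_w$. The first assertion holds for any $t_0\le\kappa$.

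*Step 3: thin kernels.* Fix $w$, and let $\pi,\pi^\perp$ be the projections onto $E_w,E_w^\perp$. For $0<s\le1$ define
$$G_z(x)=\exp\Big(-\frac{|\pi(x-z)|^2}{2s^2}-\frac{|\pi^\perp(x-z)|^2}{2\theta^2s^2}\Big).$$
Define $G_z^N$ in the same way using $E_w^N$. For a good leaf in cell $w$, Lemma 2 and (iii) give
$$\mathbb E[G_z^N(b+Z)\mid P]\ge s^me^{-(ms^2+\theta)/2}\,G_z^N(b).$$
The function $G_z^N$ is nonnegative and $(\theta s)^{-1}$-Lipschitz. Summing over these leaves and using (4),
$$s^me^{-(ms^2+\theta)/2}\int G_z^N\,d\sigma_w^N\le\int G_z^N\,d\gamma_n+\frac{\sqrt{\delta_N}}{\theta s}.$$
Since $e^{-|z+v|^2/2}\le e^{-|z|^2/2-\langle z,v\rangle}$, the integral on the right is at most $s^n\theta^ke^{-(1-s^2)|z|^2/2}$. Along the subsequence, $G_z^N\to G_z$ uniformly on $B_M^n$. Therefore
$$\int G_z\,d\sigma_w\le(\theta s)^k\exp\Big(-\frac{|z|^2}2+\frac\theta2+\frac{s^2(m+|z|^2)}2\Big).\tag{9}$$

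*Step 4: averaging the kernels.* Let $x_0\in\operatorname{supp}\sigma_w$, and let $t$ and $S$ be as in the statement. Put
$$s=t/\sqrt\theta,\qquad S'=\pi^\perp(S-x_0)\oplus\zeta t\subset E_w^\perp.$$
Every $v\in S'$ has $|v|\le(1+\zeta)t$. Choose $t_0\le\kappa$ small enough, in terms of $m,M,\theta,\zeta$, that $s\le1$ and that (9) gives
$$\int G_{x_0+v}\,d\sigma_w\le(\theta s)^ke^{-|x_0|^2/2+\theta}\qquad\text{for all }v\in S'.$$

For $x\in S$, we have $|\pi(x-x_0)|^2/s^2\le\theta$, and $S'$ contains the ball of radius $\zeta t$ about $\pi^\perp(x-x_0)$. Hence
$$\int_{S'}G_{x_0+v}(x)\,dv\ge e^{-\theta/2}(2\pi)^{k/2}(\theta s)^k\,\gamma_k(B_{\zeta/\sqrt\theta}(0)).$$
Fubini's theorem now gives
$$\sigma_w(S)\le\frac{e^{3\theta/2}}{\gamma_k(B_{\zeta/\sqrt\theta}(0))}\,\varphi(|x_0|)\,\mathrm{Vol}_k(S').$$
The set $S$ misses the supports of the other $\sigma_{w'}$. Normalizing and applying (8) proves the second assertion. ∎

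**Proof of Theorem 4.** Define $\psi\ge0$ by
$$\psi(\rho)^k=\gamma_k(B_\rho(0))=\rho^k\int_{B_1^k}\varphi(\rho|u|)\,du.$$
Then $\psi(\rho)/\rho$ is a smooth, positive, decreasing function of $\rho^2$. The map $x\mapsto\psi(|x|)x/|x|$ is therefore a smooth diffeomorphism from $\mathbb R^n$ onto the open unit ball. Its singular values at radius $\rho$ are $\psi/\rho$, repeated $n-1$ times, and $\psi'\le\psi/\rho$. The product of the $k$ smallest is
$$\psi'\,(\psi/\rho)^{k-1}=\omega_k\varphi(\rho).$$

Let $T$ be this map followed by $\mathrm{diag}(R_1,\dots,R_n)$. Then $T$ maps $\mathbb R^n$ onto the interior of $\Omega$, and
$$DT(x)^{-1}\text{ multiplies }k\text{-dimensional volumes by at most }\frac1{\Pi\,\omega_k\,\varphi(|x|)}.\tag{10}$$

Apply Proposition 3 to $g=f\circ T$, with $M$ and $\zeta$ to be chosen. Let $\nu$ be the image of $\sigma$ under $T$, and put $E(Tx)=DT(x)E_x$. Choose $\Lambda\ge1$ that bounds $\|DT\|$ and $\|(DT)^{-1}\|$ on $B_M^n$, as well as the Lipschitz constant of $T^{-1}$ on $T(B_M^n)$. Both $\Lambda$ and the constants in $O(\cdot)$ below depend only on $\Omega,m,M$. We require $2\Lambda r_0\le t_0$ and $r_0\le\mathrm{dist}(T(B_M^n),\partial\Omega)$.

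Fix $z,a,t$, and let $S\subset\operatorname{supp}\sigma$ be the preimage under $T$ of the set in (3). We may assume that $S$ contains a point $x_0$. All of $S$ lies within distance $2\Lambda t$ of $x_0$, so $E_x$ equals a single subspace $E$ on $S$.

Put $T'=DT(x_0)$. Let $\pi^\perp$ and $\pi'$ be the orthogonal projections onto $E^\perp$ and $(T'E)^\perp$. For $x\in S$ we can write
$$Tx-z=DT(x)u+v,\qquad u\in E,\quad|u|\le\Lambda t,\quad|v|\le a.$$
Since $DT(x)=T'+O(t)$, we get $|\pi'(Tx-z)|\le a+O(t^2)$. By Taylor's formula, $Tx-z=T'(x-x_1)+O(t^2)$, where $x_1=x_0-(T')^{-1}(Tx_0-z)$. Thus
$$|\pi'T'(x-x_1)|\le a+O(t^2)\qquad\text{for all }x\in S.$$

Let $J:E^\perp\to(T'E)^\perp$ be the restriction of $\pi'T'$. Then $\pi'T'=J\pi^\perp$ and $\|J\|\le\Lambda$. So $J$ maps $\pi^\perp S\oplus2\Lambda\zeta t$ into a $k$-dimensional ball of radius $a+2\Lambda^2\zeta t+O(t^2)$. The inverse of $J$ is the restriction of $\pi^\perp(T')^{-1}$, which also obeys the volume bound (10) at $x_0$. Proposition 3, applied at radius $2\Lambda t$, now gives
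$$\sigma(S)\le\frac{1+\zeta}{1-n/M^2}\cdot\frac{\big(a+2\Lambda^2\zeta t+O(t^2)\big)^k}{\Pi}.$$
Choose first $M$ large, then $\zeta$ small, and then $r_0$ small. Since $a\le t\le r_0$, the right side is at most $(a+\eta t)^k/\Pi$. None of these choices depends on $f$. ∎

## Appendix D. Proofs for Section 2

**Proof of Theorem 1.** Combine Theorem 3 with (2). ∎

**Proof of Theorem 2.** Apply Theorem 4 with a small parameter $\eta'\in(0,1)$, chosen below in terms of $n,m,\eta$. Write $W=f^{-1}(B_{r_V}(y))$ and $r=r_U$.

(a) Taking $a=t=r$ in (3) gives $\nu(B_r(z))\le(1+\eta')^kr^k/\Pi$. For small $\eta'$, (2) gives the claim.

(b) Put $\epsilon=r_V/L$. For $x\in\operatorname{supp}\nu$ consider the cylinder
$$\big\{x+u+v:\ u\in E(x),\ v\perp E(x),\ |u|<\epsilon\sqrt{1-\eta'},\ |v|<\epsilon\sqrt{\eta'}\big\}.$$
It lies in $B_\epsilon(x)$, and $B_\epsilon(x)\subset W$ because $f$ is $L$-Lipschitz. By (3), the points $x$ whose cylinder contains a given $z$ have $\nu$-measure at most $\epsilon^k(\sqrt{\eta'}+\eta')^k/\Pi$. Integrating over $z\in W$ gives
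$$\omega_m\omega_k\,\epsilon^n(1-\eta')^{m/2}(\eta')^{k/2}\le\mathrm{Vol}_n(W)\,\frac{\epsilon^k(\sqrt{\eta'}+\eta')^k}{\Pi}.$$
Equivalently,
$$\mathrm{Vol}_n(W)\ge\frac{\omega_k\omega_m\Pi\,\epsilon^m}{c},\qquad c=\frac{(1+\sqrt{\eta'})^k}{(1-\eta')^{m/2}}.\tag{11}$$
Here $c\ge1$, and $c\to1$ as $\eta'\to0$. This proves (b).

(c) Let $\tau=\epsilon/r$. If $\tau\ge1$, then (11) gives $\mathrm{Prec}^f\le\omega_nr^n/\mathrm{Vol}_n(W)\le c\,\Phi(\tau)r^k/\Pi$ on the whole fiber.

Suppose $\tau<1$, and put $a=\sqrt{r^2-\epsilon^2}$. Split $B_r(x)$ into its *core*, the points within distance $a$ of $x+E(x)$, and the remaining *ring*. The ring has volume
$$\omega_k\int_{B_\epsilon^m}\big((r^2-|u|^2)^{k/2}-a^k\big)\,du=\omega_k\omega_m\epsilon^m\big(r^k\Phi(\tau)-a^k\big).$$
By (11), it contributes at most $c\,(r^k\Phi(\tau)-a^k)/\Pi$ to the precision of each query. By Fubini's theorem and (3), the cores contribute at most $(a+\eta'r)^k/\Pi$ on average. Since $a\le r$ and $c\ge1$,
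$$\int\mathrm{Prec}^f\,d\nu\le\frac{r^k}\Pi\Big(c\,\Phi(\tau)+(1+\eta')^k-1\Big).$$
Finally, $\Phi(\tau)\ge\Phi(1)=D(n,m)>0$. So a small enough $\eta'$ proves (c) for all $\tau$ at once. ∎

**Proof of Proposition 1.** Let $\epsilon=r_V/L$. The retrieved set consists of the points of $\Omega$ whose last $m$ coordinates are within Euclidean distance $\epsilon$ of those of the query. Fixing these coordinates gives a section of $\Omega$ with $k$-volume at most $\omega_k\Pi$. The retrieved volume is therefore at most $\omega_k\omega_m\Pi\epsilon^m$.

If $U\subset\Omega$, the retrieved part of $U$ has volume exactly
$$\omega_k\int_{B_\epsilon^m}(r_U^2-|u|^2)_+^{k/2}\,du=\omega_k\omega_m\epsilon^mr_U^k\,\Phi(\epsilon/r_U).$$
Dividing gives the claim. ∎

**Proof of Corollary 1.** The first two upper bounds follow from Theorem 2, because $r_0$ does not depend on $f$ and every query in the support of $\nu$ has $U\subset\Omega$. The lower bounds follow from Proposition 1. For the class of all continuous maps we let $L\to\infty$, so that $\Phi(r_V/(Lr_U))\to1$.

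For the last upper bound, apply Theorem 3 to the restriction of $f$ to $B^n_{R-r_U}$. Then use (2), with $W$ taken in the full ball, and the inequality $(R/(R-r_U))^k\le(1+1/k)^k\le e$. ∎

**Construction for Remark 3.** By rescaling $f$ we may take $r_V=1$, and it suffices to construct a map into $\mathbb R\subset\mathbb R^m$.

Take a fine cubical grid and a walk through adjacent cubes that visits exactly the cubes meeting the interior of $\Omega$. Intersect each cube with $\Omega$, and slice it into as many parts as it has visits. This partitions $\Omega$ into sets $S_1,\dots,S_N$ with nonempty interiors and null boundaries. If the grid is fine enough, any three consecutive sets have a union of diameter less than $r_U$.

Choose compact sets $S_i'\subset\operatorname{int}S_i$ so that the leftover set $\Omega\setminus\bigcup_iS_i'$ has volume at most $\eta\min_i\mathrm{Vol}_n(S_i')$. Choose a closed segment $I_i\subset\operatorname{int}S_i\setminus S_i'$ for each $i$. By Tietze's theorem there is a continuous $f:\Omega\to[\frac12,N+\frac12]$ that equals $i$ on $S_i'$ and maps $I_i$ onto $[i-\frac12,i+\frac12]$.

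For a query in $S_i'\cup I_i$, the retrieved set contains $S_i'$, and its part outside $U$ lies in the leftover set. The precision of such a query is therefore at least $1-\eta$. Every nonempty fiber meets some $I_i$, and the sets $S_i'$ fill all but an $\eta$ fraction of $\Omega$. ∎
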